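# Statistical and computational limits of nonparametric block boundary estimation in large symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the block boundaries (change-points) of an $n\times n$ symmetric random matrix can be recovered if neither their number nor the distributions within the blocks are known. Suppose that there are $K$ blocks of length at least $m$, and measure each boundary by a Cramér–von Mises energy. We first construct a rank-based procedure that finds all the boundaries once their energies exceed a constant times $\sqrt{K\log(n/m)}+\log(n/m)$. This threshold and the localization error of the procedure are both minimax optimal up to constants. We then give a procedure of almost quadratic complexity whose threshold is $\min(K,\sqrt{n/m})$, up to logarithms. Finally, under the planted clique conjecture, no polynomial-time method improves this second threshold by a power of $n$. Thus the problem has a computational gap although the blocks are contiguous, and the gap closes when their lengths are comparable.

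*Keywords:* Nonparametric tests, change-point estimation, minimax rates, planted clique, Hi-C data.

## 1. Introduction

Many change-point problems in genomics concern matrices rather than sequences. A Hi-C experiment counts the physical contacts between all pairs of loci of a chromosome. The resulting symmetric matrix is organized in blocks, whose boundaries delimit regions of biological interest, see Dixon et al. (2012). The number of blocks is large and unknown, their lengths are unequal, and the counts contain many ties.

Matrices having only diagonal blocks were treated with a likelihood method by Lévy-Leduc et al. (2014). For a full grid of blocks in white noise, Brault, Chiquet and Lévy-Leduc (2017) proved the consistency of a Lasso-type estimator. Rectangular partitions in Gaussian noise were studied by Madrid Padilla et al. (2021). The nonparametric problem was posed by Brault, Ouadah, Sansonnet and Lévy-Leduc (2016), who asked for an efficient and fully automatic method. Following Lung-Yut-Fong et al. (2015), they maximize the sum over the rows of Kruskal–Wallis statistics. Their estimator takes the number of boundaries as an input, and its consistency was established in Brault et al. (2018). As far as we know, the smallest recoverable changes and the best localization error have not been identified in this model.

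One may also regard the columns as a high-dimensional sequence. For Gaussian vectors of dimension $p$ and segments of length $m$, Pilliat et al. (2023) showed that the optimal energy threshold for dense changes is $\sqrt{p\log(n/m)}+\log(n/m)$. Here $p=n$, so this approach requires an energy of at least $\sqrt n$.

Pooling the rows of each block would replace $p$ by the number $K$ of blocks. However, the row blocks are exactly what we are looking for, and a union bound over all segmentations raises the threshold to $K\log n$.

In this paper, we prove that not knowing the row blocks costs only a constant factor. The main tool is a random segmentation whose law rewards the blocks that it is itself able to detect. Unless planted cliques can be detected efficiently, the cost becomes a power of $n$ for polynomial-time methods when the block lengths are very unequal. This contrasts with the detection of contiguous submatrices, for which Dadon et al. (2023) found no hard regime.

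Section 2 introduces a homogeneity test and two estimation procedures derived from it. Their optimality is established in Section 3, and Section 4 concludes. The proofs are gathered in Section 5 and rely on the lemmas of Section 6.

## 2. Homogeneity tests and multiple change-point estimation

All intervals are of the form $(s,t]$ with integer endpoints, and are identified with the integers that they contain. The letters $c$ and $C$ denote positive absolute constants.

### 2.1. Two-sample homogeneity test

#### 2.1.1. Statistical framework

Let $\mathbf X=(X_{i,j})_{1\le i,j\le n}$ be a symmetric real matrix with independent entries on and below the diagonal. Unknown integers $0=n_0<n_1<\dots<n_{L+1}=n$ define $K=L+1$ blocks $B_a=(n_a,n_{a+1}]$, $0\le a\le L$. For $i\in B_a$ and $j\in B_b$, the entry $X_{i,j}$ has distribution function $F_{a,b}$. The $F_{a,b}$ are arbitrary and may have atoms.

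We compare distributions through the Cramér–von Mises functional of Lehmann (1951),
$$\omega^2(F,G)=\int (F-G)^2\,d\Big(\frac{F+G}{2}\Big),$$
which vanishes only if $F=G$. For $1\le\ell\le L$, the squared jump, the spacing and the *energy* of the boundary $n_\ell$ are
$$\kappa_\ell^2=\sum_{a=0}^L|B_a|\,\omega^2(F_{a,\ell-1},F_{a,\ell}),\qquad m_\ell=\min(|B_{\ell-1}|,|B_\ell|),\qquad \mathcal E_\ell=m_\ell\kappa_\ell^2 .$$
The last quantity is a nonparametric analogue of the energy of Verzelen et al. (2023).

Our test uses disjoint nonempty groups of rows $R_p$ and six disjoint sets of columns $J_s^-,J_s^+$, $s=1,2,3$, each of size $r$. No index serves both as a row and as a column, so the entries involved are independent. Put $N_p=r|R_p|$, and let $\widehat F^\pm_{p,s}$ be the empirical distribution function of the entries in $R_p\times J_s^\pm$. Define
$$\widehat H_p=\tfrac12\big(\widehat F^-_{p,3}+\widehat F^+_{p,3}\big),\qquad V_s=\Big(\sqrt{N_p}\,\big(\widehat F^-_{p,s}-\widehat F^+_{p,s}\big)\Big)_p\quad(s=1,2).$$
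We view $V_1$ and $V_2$ as elements of the Hilbert space $\mathbb H=\bigoplus_pL^2(\widehat H_p)$. The test statistic is
$$T=\langle V_1,V_2\rangle=\sum_pN_p\int\big(\widehat F^-_{p,1}-\widehat F^+_{p,1}\big)\big(\widehat F^-_{p,2}-\widehat F^+_{p,2}\big)\,d\widehat H_p .$$
It depends only on the ranks of the entries within each group. As in Chen and Qin (2010), multiplying independent contrasts avoids an unknown centering.

#### 2.1.2. Theoretical results

Assume that the three sets $J_s^-$ lie in a single block, and likewise for the three sets $J_s^+$. Then $F_p^\pm=\mathbb E\widehat F^\pm_{p,s}$ does not depend on $s$, and we call
$$\gamma=\sum_pN_p\,\omega^2(F_p^-,F_p^+)$$
the *signal* of the test. A group may contain rows from different blocks.

**Theorem 1.** *Suppose that there are at most $k$ groups. Let $x>0$ and $\tau(k)=\sqrt{x(k+2x)}$.*

*(i) If the six sets of columns lie in the same block, then $\mathbb P(T>\tau(k))\le2e^{-x}$.*

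*(ii) If $\gamma\ge32\,\tau(k)$, then $\mathbb P(T\le\tau(k))\le5e^{-x}$.*

Theorem 1 is proved in Section 5.1.

### 2.2. Multiple change-point estimation

#### 2.2.1. Statistical framework

From now on, all blocks have length at least $m$, where $m\ge66$ is an integer. The only inputs of our procedures are $m$ and a level $\alpha\in(0,1)$. One may always take $m=66$, which only replaces $\log(n/m)$ by $\log n$ in the results. We set
$$M=\frac{200\,n}{\alpha m},\qquad x=85\log M .$$

**Windows.** A *window* is an interval $w=(t,t+21r]$, where $r\in\{1,2,4,\dots\}$, $r\ge m/132$ and $t\in3r\mathbb Z$. Its *hull* $(t-21r,t+42r]$ is required to lie in $(0,n]$. There are at most $88n/m\le M$ windows. A window is *null* if it is contained in a block. Otherwise it contains $n_\ell$ and $n_\ell+1$ for some $\ell$.

Cut $w$ into seven consecutive strips of length $3r$. Let $J_1^-,J_2^-,J_3^-$ consist of the indices congruent to $1$ modulo $3$ in the first three strips, and define $J_1^+,J_2^+,J_3^+$ in the same way from the last three.

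Given a family $\mathcal P$ of disjoint subintervals of $(0,n]$, form one group of rows from the multiples of $3$ in each interval, dropping empty groups. We say that $\mathcal P$ *flags* $w$ if $T>\tau(|\mathcal P|)$.

**From windows to estimators.** As in Pilliat et al. (2023), we aggregate local tests. Given a family $\mathcal A$ of windows, select a largest subfamily with pairwise disjoint hulls, which can be done greedily. Denote it by $\widehat w_1,\dots,\widehat w_{\widehat L}$, from left to right. Its complement in $(0,n]$ consists of intervals $D_0,\dots,D_{\widehat L}$.

We locate the boundary in $\widehat w_\ell$ by projecting on an estimated direction, in the spirit of Wang and Samworth (2018). Apply the construction of Section 2.1.1 with
$$R_a=\{i\in D_a:\ i\equiv2 \bmod 3\}\quad(0\le a\le\widehat L),\qquad r=\big\lfloor\min(|D_{\ell-1}|,|D_\ell|)/9\big\rfloor,$$
and with sets $J_s^-\subset D_{\ell-1}$, $J_s^+\subset D_\ell$ of indices congruent to $1$ modulo $3$, chosen by any fixed rule. Put
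$$Y_j=\sum_aN_a^{-1/2}\sum_{i\in R_a}\int\mathbf 1_{\{X_{i,j}\le y\}}V_{1,a}(y)\,d\widehat H_a(y),$$
and let $\overline Y$ be the average of the $Y_j$ over $j\in J_2^-\cup J_2^+$. Finally,
$$\widehat n_\ell\in\operatorname*{Argmax}_{t\in\widehat w_\ell}\ \sum_{j\in\widehat w_\ell,\ j\le t}(Y_j-\overline Y).$$
Our two procedures differ only in the choice of $\mathcal A$.

**The Gibbs procedure.** Call *mesh* any power of two $g\in[m/8,n]$. Let $\mathcal Q$ be the set of intervals $(gj,g(j+9)]$ that meet $(0,n]$, where $g$ is a mesh and $j\in\mathbb Z$. Such an interval has two halves and ten *knots* $gj,\dots,g(j+9)$. We have $|\mathcal Q|\le160n/m$, so $|\mathcal Q|+1\le M$. For a family $\mathcal B$ of nonempty intervals, let
$$\mathrm{Br}(\mathcal B)=\{Q\in\mathcal Q:\ \text{each half of } Q\text{ contains a member of }\mathcal B\}.$$

A *list* $S$ is a finite, possibly empty, sequence of distinct elements of $\mathcal Q$. Their knots cut $(0,n]$ into a partition $\mathcal P(S)$, which has at most $10|S|+1$ intervals. Let $\mathcal A(S)$ be the set of windows flagged by $\mathcal P(S')$ for at least one initial segment $S'$ of $S$, with $S'=S$ allowed. With $\mathcal B_0=\{(0,1],(n-1,n]\}$, define
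$$\Phi(S)=\big|S\cap\mathrm{Br}\big(\mathcal A(S)\cup\mathcal B_0\big)\big|,\qquad \pi(S)\ \propto\ \psi(S)=M^{3\Phi(S)-2|S|}. \tag{1}$$
Thus every element of the list has a price, which is more than refunded if the list detects a change in both of its halves. The Gibbs procedure draws $\widehat S$ from $\pi$ and takes $\mathcal A=\mathcal A(\widehat S)$.

The law $\pi$ is an exponential mechanism in the sense of McSherry and Talwar (2007). The idea that such randomization prevents overfitting is due to Dwork et al. (2015).

**The fast procedure.** For each mesh $g$, let $\mathcal P_g$ be the partition of $(0,n]$ cut at the multiples of $g$. Here $\mathcal A$ consists of the windows flagged by some $\mathcal P_g$, or by some one-element family $\{I\}$ with $I\in\mathcal P_g$.

#### 2.2.2. Theoretical results

**Theorem 2.** *The Gibbs procedure has the following properties.*

*(i) With probability at least $1-\alpha$, every selected window contains a boundary, and hence $\widehat L\le L$.*

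*(ii) Suppose that*
$$\min_\ell\mathcal E_\ell\ \ge\ C\big(\sqrt{K\log M}+\log M\big). \tag{2}$$
*Then, with probability at least $1-\alpha$,*
$$\widehat L=L\quad\text{and}\quad|\widehat n_\ell-n_\ell|\le C\log\Big(\frac{4K}{\alpha}\Big)\Big(\frac1{\kappa_\ell^2}+\frac K{m_\ell\kappa_\ell^4}\Big)\ \text{ for all }\ell. \tag{3}$$

Let $K_u$ denote the number of blocks of length less than $u$.

**Theorem 3.** *The fast procedure requires $O(n^2\log^3n)$ operations and satisfies assertion (i) of Theorem 2. It satisfies (3) with probability at least $1-\alpha$ if*
$$\min_\ell\mathcal E_\ell\ \ge\ C\min_{m\le u\le n}\Big\{(K_u+1)\log M+\sqrt{(n/u)\log M}\Big\}. \tag{4}$$

These theorems are proved in Sections 5.2 and 5.3.

*Remark 1.* Taking $u=n$ or $u=m$ shows that the right-hand side of (4) is at most of order $\min\{K\log M,\sqrt{(n/m)\log M}\}+\log M$. If all blocks have length of order $n/K$, then (4) and (2) coincide up to constants.

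*Remark 2.* A boundary is recovered exactly when its bound in (3) is less than one. Consider the Chessboard and Block Diagonal configurations of Brault et al. (2016), with ten equal blocks and two distributions at distance $\omega$. Fix $\alpha$ and take $m=n/10$. The fast procedure finds $L$ when $\omega\gtrsim1/n$, and the exact boundaries when $\omega\gtrsim n^{-1/2}$. An energy threshold of $\sqrt n$ would require $\omega\gtrsim n^{-3/4}$ for the first task.

## 3. Optimality of the procedures

In this section and in the corresponding proofs, $K$ is an upper bound on the number of blocks. Let $\mathcal M(n,K,m,E)$ be the set of models with at most $K$ blocks, all of length at least $m$, such that $m\kappa_\ell^2\ge E>0$ for every $\ell$. In particular, $\mathcal E_\ell\ge E$. The lower bounds apply to randomized estimators and use only binary matrices.

### 3.1. Statistical lower bounds

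**Theorem 4.** *Let $8\le K\le n/m$ and $\mathcal M=\mathcal M(n,K,m,E)$.*

*(i) If $E\le c\big(\sqrt{K\log(n/m)}+\log(n/m)\big)$, then every estimator satisfies $\sup_{\mathcal M}\mathbb P(\widehat L\ne L)\ge3/8$.*

*(ii) Let $E=m\kappa^2\le mn/512$, and let $d\in\{1,\dots,m\}$ satisfy*
$$d\le c\log K\,\Big(\frac1{\kappa^2}+\frac K{m\kappa^4}\Big).$$
*Then every estimator, even one that is given $L$, satisfies*
$$\sup_{\mathcal M}\mathbb P\big(\max_\ell|\widehat n_\ell-n_\ell|\ge d/2\big)\ge1-e^{-\sqrt K/64}.$$

Theorem 4 is proved in Section 5.4. For a fixed small $\alpha$, it shows that (2) and (3) are optimal up to constants, including their logarithmic factors.

### 3.2. Computational lower bound

We use the planted clique conjecture in the form adopted by Ma and Wu (2015).

**(PC)** Consider testing the random graph $G(N,1/2)$ against the same graph with a clique planted on $k$ uniformly chosen vertices. If $\limsup\log k/\log N<1/2$, then for every sequence of randomized polynomial-time tests, the sum of the two error probabilities has lower limit at least $2/3$.

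**Theorem 5.** *Assume (PC) and fix $\eta\in(0,1/2)$. Let $m\le n^{1-\eta}$, $K\ge8$ and $E$ depend on $n$, with*
$$E\le\frac{c}{\log n}\min\big\{K,\ (n/m)^{1/2-\eta}\big\}.$$
*Then every polynomial-time estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M(n,K,m,E)}\mathbb P(\widehat L\ne L)\ge1/3 .$$
*The same bound holds for deciding whether $L=0$.*

Theorem 5 is proved in Section 5.5. Theorems 2 to 5 together give the following picture.

**Corollary 1.** *Let $K\asymp n^\beta$, $m\asymp n^\nu$ and $E\asymp n^\zeta$, with $\beta>0$, $m\ge66$ and $Km\le n$. Consistent estimation of $L$, uniformly over $\mathcal M(n,K,m,E)$, is*

- *impossible if $\zeta<\beta/2$;*
- *possible, but under (PC) not in polynomial time, if $\beta/2<\zeta<\min\{\beta,(1-\nu)/2\}$;*
- *possible in $O(n^2\log^3n)$ operations if $\zeta>\min\{\beta,(1-\nu)/2\}$.*

The intermediate regime is nonempty exactly when $\beta+\nu<1$, that is, when blocks may be polynomially shorter than $n/K$.

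## 4. Conclusion

We have identified the minimax detection threshold and localization rate for the nonparametric block model of Brault et al. (2016). Both are attained from ranks alone, without knowing the number of blocks or assuming continuous distributions. Under (PC), we have also identified the exponent of the polynomial-time threshold. Only the hardness statements depend on this conjecture.

The results are theoretical. The constants, including the minimal block length $66$, are large and have not been optimized, so the thresholds would need calibration in practice. Like the original model, ours ignores the decay of Hi-C counts with genomic distance.

## 5. Proofs

In the setting of Section 2.1.2, we write $\mu=\big(\sqrt{N_p}(F_p^--F_p^+)\big)_p\in\mathbb H$ and $\xi_s=V_s-\mu$. *Sample $s$* refers to the entries used in the columns $J_s^-\cup J_s^+$.

### 5.1. Proof of Theorem 1

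Apply Lemma 1(ii) to $\xi_1$, and Lemma 1(i) to $\xi_2$ conditionally on samples 1 and 3. This shows that each of the events $\{\langle\xi_1,\xi_2\rangle>\tau(k)\}$ and $\{\langle\xi_1,\xi_2\rangle<-\tau(k)\}$ has probability at most $2e^{-x}$. Assertion (i) follows, since $\mu=0$ in that case.

For (ii), write
$$T=\|\mu\|^2+\langle\mu,\xi_1\rangle+\langle\mu,\xi_2\rangle+\langle\xi_1,\xi_2\rangle .$$
By Lemma 1, outside an event of probability at most $5e^{-x}$, we have $\|\mu\|^2\ge16\tau(k)\ge16x$ and
$$T\ge\|\mu\|^2-2\|\mu\|\sqrt x-\tau(k)\ge\|\mu\|^2/2-\tau(k)>\tau(k).\qquad\square$$

### 5.2. Proof of Theorem 2

Let $w_1^\star,\dots,w_L^\star$ and $Q_0,\dots,Q_L$ be the deterministic windows and intervals given by Lemma 2. Call a family of windows *correct* if it contains all the $w_\ell^\star$ and no null window. Steps 1 to 3 show that $\mathcal A(\widehat S)$ is correct with high probability, and Step 4 deduces (3).

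For a list $S$, let $S^+$ be obtained by appending, in order, those $Q_a$ that are not in $S$. Define the set $\mathrm{Err}(S)$ to consist of

- the null windows of $\mathcal A(S)$;
- the windows $w_\ell^\star\notin\mathcal A(S^+)$, which are included only if (2) holds and $|S|\le54K$.

For every fixed list $S$ and window $w$,
$$\mathbb P\big(w\in\mathrm{Err}(S)\big)\le M^{-83}. \tag{5}$$
For a null window, this follows from Theorem 1(i) and a union bound over at most $M$ initial segments. For $w_\ell^\star$, note that $|S^+|\le55K$, so that $|\mathcal P(S^+)|\le551K$. By Lemma 2, the test of $w_\ell^\star$ with $\mathcal P(S^+)$ has signal at least $\mathcal E_\ell/2000$. This exceeds $32\tau(551K)$ when $C$ is large enough, and Theorem 1(ii) applies.

**Step 1: the sampled list makes no error.** Suppose that $\mathrm{Err}(S)\neq\emptyset$. Pick a member with the smallest right endpoint, breaking ties by a fixed rule. Discard all members that meet it, and repeat. This gives a nonempty family $\mathcal F(S)\subset\mathrm{Err}(S)$ of disjoint windows, and every member of $\mathrm{Err}(S)$ contains the right endpoint of a member of $\mathcal F(S)$.

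Fix a deterministic family $\mathcal F$ of $f\ge1$ disjoint windows. Define $\Phi_{\mathcal F}$, $\psi_{\mathcal F}$ and $\pi_{\mathcal F}$ as in (1), after deleting from each $\mathcal A(S)$ the windows that meet a member of $\mathcal F$. Then $\Phi_{\mathcal F}\le\Phi$. We claim that
$$\mathcal F(S)=\mathcal F\quad\Longrightarrow\quad\Phi(S)\le\Phi_{\mathcal F}(S)+27f. \tag{6}$$

To see this, mark both endpoints of every member of $\mathcal F$, and mark $n_\ell$ whenever $w_\ell^\star\in\mathcal F$. There are at most $3f$ marks. Let $w\in\mathcal A(S)$ be a deleted window.

- If $w$ is null, it belongs to $\mathrm{Err}(S)$ and so contains a mark.
- If $w$ is not null, either it contains an endpoint of a member of $\mathcal F$, or it is contained in such a member. In the second case that member is not null, so it is some $w_\ell^\star$, and $w$ contains $n_\ell$.

Every deleted window therefore contains a mark, and Lemma 3 gives (6).

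The normalizing constant of $\pi$ is at least that of $\pi_{\mathcal F}$. Hence (6) yields
$$\pi(S)\,\mathbf 1_{\{\mathcal F(S)=\mathcal F\}}\le M^{81f}\,\pi_{\mathcal F}(S)\prod_{w\in\mathcal F}\mathbf 1_{\{w\in\mathrm{Err}(S)\}} .$$
All these quantities are functions of the entries $X_{i,j}$ with $i\equiv0$ and $j\equiv1$ modulo $3$, which are independent. The event $\{w\in\mathrm{Err}(S)\}$ involves only columns in $w$, while $\pi_{\mathcal F}$ involves only columns outside the members of $\mathcal F$. The $f+1$ random factors on the right are thus independent.

We take expectations, use (5) and $\sum_S\pi_{\mathcal F}(S)=1$, and sum over the at most $M^f$ families of size $f$. This gives
$$\mathbb P\big(\mathrm{Err}(\widehat S)\ne\emptyset\big)\le\sum_{f\ge1}M^{f}M^{81f}M^{-83f}\le2/M .$$
In particular, assertion (i) holds. We assume (2) from now on.

**Step 2: the sampled list is short.** If $\mathrm{Err}(S)=\emptyset$, each member of $\mathcal A(S)\cup\mathcal B_0$ contains one of the $L+2\le2K$ points $1,n_1,\dots,n_L,n$. Lemma 3 then gives $\Phi(S)\le18K$. The empty list has weight one, and there are at most $M^s$ lists of length $s$. Therefore
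$$\pi\big(\mathrm{Err}(S)=\emptyset,\ |S|>54K\big)\le\sum_{s>54K}M^{s}M^{54K-2s}\le2/M .$$

**Step 3: the sampled list contains every $Q_a$.** Suppose that $\mathrm{Err}(S)=\emptyset$, $|S|\le54K$ and $d=|S^+|-|S|\ge1$. Since $S$ is an initial segment of $S^+$, we have $\mathcal A(S)\subset\mathcal A(S^+)$. Moreover, $\mathcal A(S^+)$ contains every $w_\ell^\star$. By Lemma 2(iii), the $d$ appended intervals all count in $\Phi(S^+)$. Thus $\Phi(S^+)\ge\Phi(S)+d$, which gives
$$\pi(S)\le M^{-d}\,\pi(S^+).$$
For fixed $d$, the map $S\mapsto S^+$ is injective. The total mass of these lists is hence at most $\sum_{d\ge1}M^{-d}\le2/M$.

Combining the three steps, with probability at least $1-6/M$ we have $\mathrm{Err}(\widehat S)=\emptyset$, $|\widehat S|\le54K$ and $\widehat S^+=\widehat S$. On this event, $\mathcal A(\widehat S)$ is correct.

**Step 4: localization.** The family $\mathcal A$ is independent of the entries having an index congruent to $2$ modulo $3$, and only such entries are used to compute the $\widehat n_\ell$. We may therefore condition on $\mathcal A$ and assume that it is correct.

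The hulls of the $w_\ell^\star$ are disjoint, so $\widehat L\ge L$. The selected windows are disjoint and not null. Hence $\widehat L=L$, the window $\widehat w_\ell$ contains $n_\ell$ and $n_\ell+1$, and $D_a\subset B_a$.

The selected hulls are disjoint and lie in $(0,n]$, so $|D_a|$ is at least the total length of the windows adjacent to $D_a$. It follows that $|D_a|\ge|B_a|/2$. Now fix $\ell$. Since all blocks have length at least $66$,
$$|R_a|\ge|B_a|/7,\qquad m_\ell/25\le r\le m_\ell,\qquad\gamma\ge\mathcal E_\ell/175 .$$
By Lemma 1 and (2), with probability at least $1-3e^{-x}$,
$$\|\mu\|^2\ge\frac{\mathcal E_\ell}{350}\ge4x,\qquad\langle\mu,V_1\rangle\ge\frac{\|\mu\|^2}2,\qquad\|V_1\|^2\le2\|\mu\|^2+2(K+2x)\le3(\|\mu\|^2+K).$$

Condition on samples 1 and 3, and assume these inequalities. The variables $Y_j$, $j\in\widehat w_\ell\cup J_2^-\cup J_2^+$, are independent, because none of these indices belongs to a group $R_a$. Their mean takes one value for $j\le n_\ell$ and another for $j>n_\ell$. The first exceeds the second by $\Delta=\langle\mu,V_1\rangle/r$. By (9) and Hoeffding's lemma,
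$$\mathbb Ee^{\lambda(Y_j-\mathbb EY_j)}\le e^{\lambda^2\sigma^2/8}\quad(\lambda\in\mathbb R),\qquad\sigma^2=\|V_1\|^2/r .$$
The ratio $\rho=\Delta^2/\sigma^2$ satisfies
$$r\rho\ge\frac{\|\mu\|^4}{12(\|\mu\|^2+K)}\ge c\,\frac{\mathcal E_\ell^2}{\mathcal E_\ell+K}. \tag{7}$$
By (2), $r\rho\ge4x$ when $C$ is large enough. Consequently, $\overline Y$ is within $\Delta/4$ of the midpoint of the two means, except with probability $2e^{-r\rho/4}\le2e^{-x}$.

Suppose that this holds and that $\widehat n_\ell\ge n_\ell+d$, where $d>0$. Then, for some $s\ge d$,
$$\Sigma_s:=\sum_{j=n_\ell+1}^{n_\ell+s}(Y_j-\mathbb EY_j)\ge s\Delta/4 .$$
The nonnegative supermartingale $\exp(\Delta\Sigma_s/\sigma^2-s\rho/8)$ starts at one and then reaches $e^{d\rho/8}$. By the maximal inequality, this has probability at most $e^{-d\rho/8}$. Deviations to the left are treated in the same way.

We choose $d=8\rho^{-1}\log(4K/\alpha)$. By (7) and $r\le m_\ell$, this is at most the bound in (3). Summing over $\ell$, the overall failure probability is at most
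$$6/M+5Ke^{-x}+\alpha/2\le\alpha.\qquad\square$$

### 5.3. Proof of Theorem 3

The procedure uses at most $48n/m\le M$ families. By Theorem 1(i), it flags a null window with probability at most $2M^2e^{-x}$.

Let $u$ attain the minimum in (4), and fix $\ell$. We split the sum defining $\mathcal E_\ell$ according to whether $|B_a|\ge u$, and use the notion of capture from Lemma 2.

Suppose first that the blocks of length at least $u$ contribute at least $\mathcal E_\ell/2$. Take the mesh $g\in(3u/16,3u/8]$. The partition $\mathcal P_g$ has at most $11n/u$ intervals. It captures all these blocks, since $|B_a|-2g\ge|B_a|/4$. By Lemma 2(ii) and (4), the corresponding test of $w_\ell^\star$ has signal at least $\mathcal E_\ell/4000\ge32\tau(11n/u)$.

Otherwise, a single block $B_a$ contributes at least $\mathcal E_\ell/(2K_u)$. For the mesh $g\in(|B_a|/4,|B_a|/2]$, this block contains an interval $I\in\mathcal P_g$ of length $g$. The family $\{I\}$ captures $B_a$ and gives a signal of at least $\mathcal E_\ell/(4000K_u)\ge32\tau(1)$.

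By Theorem 1(ii), $\mathcal A$ is correct except with probability $(2M^2+5K)e^{-x}\le6/M$. Since $K\le K_u+n/u$, condition (4) implies (2). Step 4 of Section 5.2 then gives (3).

For a given scale $r$ and mesh $g$, each entry lies in at most seven rectangles $I\times w$. Sorting the entries of each rectangle yields all the statistics in $O(n^2\log n)$ operations, and there are $O(\log^2n)$ pairs $(r,g)$. The localization step uses each entry a bounded number of times and costs $O(n^2\log n)$. $\square$

### 5.4. Proof of Theorem 4

We may assume $E\le mn/512$ in (i) as well, by taking $c$ small. Put
$$q=\lfloor K/8\rfloor,\qquad b=\lfloor n/(4q)\rfloor,\qquad\varepsilon^2=\frac{4E}{mqb}.$$
Then $q\ge K/16$, $b\ge m$, $n/8\le qb\le n/4$ and $\varepsilon\le1/4$. For Bernoulli laws,
$$\omega^2\big(\mathrm{Ber}(p),\mathrm{Ber}(p')\big)=(p-p')^2\Big(1-\frac{p+p'}2\Big). \tag{8}$$

Both constructions cut $(0,n]$ into consecutive segments. The first $q$ segments $A_1,\dots,A_q$ have length $b$. They are followed by *working segments* of total length at most $n/2$, and by a last segment $Z$ of length at least $n/4$.

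The entries between $Z$ and the $j$th segment, including $Z$ itself, are equal to $j\bmod2$. Every boundary between two segments thus has $m\kappa_\ell^2\ge mn/8\ge E$. All other entries are $\mathrm{Ber}(1/2)$ unless specified below, and the matrix is completed by symmetry.

**Proof of (i).** We use the second moment method with random signs, as in Baraud (2002). Let $N=\lfloor n/(4m)\rfloor\ge2$, and note that $\log(n/m)\le4\log N$. Take one working segment made of $N+2$ intervals of length $m$, and call the inner ones $I_1,\dots,I_N$. Denote the resulting law by $\mathbb P_0$.

For $v\le N$ and $s\in\{-1,1\}^q$, define $\mathbb P_{v,s}$ by giving the entries of $A_a\times I_v$ the law $\mathrm{Ber}(1/2+s_a\varepsilon)$. This creates two more boundaries, for which (8) gives $m\kappa_\ell^2\ge mqb\varepsilon^2/4=E$. There are $q+4\le K$ blocks, so all these laws belong to $\mathcal M$.

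Let $\Lambda_v$ be the average over $s$ of $d\mathbb P_{v,s}/d\mathbb P_0$. Under $\mathbb P_0$, the $\Lambda_v$ are independent with mean one, and
$$\mathbb E_0\Lambda_v^2=\Big[\frac{(1+4\varepsilon^2)^{bm}+(1-4\varepsilon^2)^{bm}}2\Big]^q\le\cosh^q\Big(\frac{16E}q\Big)\le\exp\min\Big(16E,\frac{128E^2}q\Big).$$
For $c$ small enough, this is at most $N^{1/4}$. The $\chi^2$ divergence from $\mathbb P_0$ of the uniform mixture of the $\mathbb P_{v,s}$ is then at most $(N^{1/4}-1)/N\le1/4$. Their total variation distance is at most $1/4$, which proves (i).

**Proof of (ii).** Take $q$ working segments $W_1,\dots,W_q$ of length $3m$. Draw independent uniform variables $\theta_v\in\{0,1\}$ and $s_{a,v}\in\{-1,1\}$. Cut $W_v$ after its first $m+\theta_vd$ indices. The entries of $A_a\times W_v$ have law $\mathrm{Ber}(1/2+s_{a,v}\varepsilon)$ before the cut and $\mathrm{Ber}(1/2-s_{a,v}\varepsilon)$ after it.

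Every such model has $3q+1\le K$ blocks and belongs to $\mathcal M$ by (8). An estimator whose errors are all less than $d/2$ determines every $\theta_v$.

The Kullback–Leibler divergence between the laws $\mathrm{Ber}(1/2\pm\varepsilon)$ is symmetric and at most $16\varepsilon^2$. Fix $a$ and $v$. Let $U$ collect the entries of $A_a\times W_v$ outside the $d$ columns whose side depends on $\theta_v$. The law of $(s_{a,v},U)$ does not depend on $\theta_v$. By Lemma 4(i), the posterior mean $y=\mathbb E[s_{a,v}\mid U]$ satisfies
$$\mathbb Ey^2\le\min(1,48mb\varepsilon^2)=\min(1,192E/q).$$
Given $U$, the remaining $bd$ entries have law $G_y$ if $\theta_v=1$ and $G_{-y}$ if $\theta_v=0$. Here we use the notation of Lemma 4, with $G_{\pm1}=\mathrm{Ber}(1/2\pm\varepsilon)^{\otimes bd}$.

Apply the chain rule and Lemma 4(ii), and sum over $a$. The divergence between the laws of the entries of $\bigcup_aA_a\times W_v$ under $\theta_v=1$ and $\theta_v=0$ is at most
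$$128\,qbd\,\varepsilon^2\min\Big(1,\frac{192E}q\Big)\le C\,\frac{dE^2}{m(E+K)}\le\frac12\log K,$$
provided that $c$ is small enough. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. The Bayes error for $\theta_v$ is therefore at least $1/(4\sqrt K)$.

The $q$ problems are independent, and the other entries carry no information. All the $\theta_v$ are thus found with probability at most $\big(1-1/(4\sqrt K)\big)^q\le e^{-\sqrt K/64}$. $\square$

### 5.5. Proof of Theorem 5

We turn each vertex of a graph into a short interval, so that a clique becomes a block structure. The transformation of the edges follows the truncation device of Ma and Wu (2015). Let $n$ be large, and set
$$N=\Big\lfloor\frac n{3m}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac{K-1}2,\Big(\frac nm\Big)^{1/2-\eta}\Big\}\Big\rfloor,\qquad\varepsilon=\frac1{20m\lceil\sqrt{\log n}\,\rceil}.$$
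Then $n$ is bounded by a polynomial in $N$, and $\limsup\log k/\log N<1/2$.

Let $P_0=\mathrm{Ber}(1/2)^{\otimes m^2}$ and $P_1=\mathrm{Ber}(1/2+\varepsilon)^{\otimes m^2}$. Recoding the coordinates as signs $\sigma_e$, we have
$$\Lambda:=\frac{dP_1}{dP_0}\le\exp\Big(2\varepsilon\sum_e\sigma_e\Big).$$
Under $P_1$, the exponent has mean $4m^2\varepsilon^2\le0.01$. Hoeffding's inequality gives
$$P_1(\Lambda>3/2)\le\exp\Big(-\frac{0.39^2}{8m^2\varepsilon^2}\Big)\le n^{-4}.$$
Hence $\widetilde P=P_1(\,\cdot\mid\Lambda\le3/2)$ satisfies $\widetilde P\le2P_0$, and $2P_0-\widetilde P$ is a probability measure. Both laws are exchangeable, with explicit rational probabilities. They can be sampled in polynomial time, with total variation error at most $2^{-n}$, by first drawing the number of ones.

Given a graph on $N$ vertices, let $I_v=((2v-1)m,2vm]$. Independently for each $u<v$, fill $I_u\times I_v$ with a draw from $\widetilde P$ if $uv$ is an edge, and from $2P_0-\widetilde P$ otherwise. Fill the remaining entries on and above the diagonal with independent $\mathrm{Ber}(1/2)$ variables, and symmetrize. A pair that is an edge with probability $1/2$ produces the law $P_0$.

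Under $G(N,1/2)$, the matrix is therefore homogeneous, so $L=0$.

Suppose now that a clique is planted on a given set of $k$ vertices. Up to a total variation error $k^2n^{-4}+o(1)=o(1)$, the entries are $\mathrm{Ber}(1/2+\varepsilon)$ on $I_u\times I_v$ for distinct vertices $u,v$ of the clique, and $\mathrm{Ber}(1/2)$ elsewhere. This is a block model, whose blocks are the $k$ intervals of the clique and the $k+1$ gaps around them. There are $2k+1\le K$ blocks, all of length at least $m$. By (8), every boundary satisfies
$$m\kappa_\ell^2\ge\frac{(k-1)m^2\varepsilon^2}4\ge\frac{k-1}{6400\log n}\ge E$$
if $c$ is small enough.

Both models belong to $\mathcal M(n,K,m,E)$. Suppose that a polynomial-time rule decides whether $L=0$ with maximal error at most $1/3-\delta$ along a subsequence, for some $\delta>0$. Composed with the above map, it detects the clique with total error at most $2/3-2\delta+o(1)$. This contradicts (PC). $\square$

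## 6. Technical lemmas

**Lemma 1.** *In the setting of Section 2.1.2 with at most $k$ groups, let $x>0$ and $s\in\{1,2\}$. Conditionally on sample 3,*

*(i) $\mathbb P(\langle u,\xi_s\rangle>\|u\|\sqrt x)\le e^{-x}$ for every $u\in\mathbb H$;*

*(ii) $\mathbb P(\|\xi_s\|^2>k+2x)\le e^{-x}$.*

*Moreover, unconditionally,*

*(iii) $\mathbb P(\|\mu\|^2<\gamma/2)\le e^{-\gamma/4}$.*

*Proof.* (i) For all real $z$ and $z'$, the Cauchy–Schwarz inequality gives
$$\Big|\int\big(\mathbf 1_{\{z\le y\}}-\mathbf 1_{\{z'\le y\}}\big)u_p(y)\,d\widehat H_p(y)\Big|\le\|u_p\|. \tag{9}$$
Thus $\langle u,\xi_s\rangle$ is a sum of independent centered terms. Group $p$ supplies $2N_p$ of them, each with range at most $N_p^{-1/2}\|u_p\|$. The squared ranges sum to at most $2\|u\|^2$, and Hoeffding's inequality applies.

(ii) For fixed $y$, Hoeffding's lemma gives $\mathbb Ee^{\lambda\xi_{s,p}(y)}\le e^{\lambda^2/4}$. Integrating over a standard Gaussian $\lambda$ yields $\mathbb Ee^{\xi_{s,p}(y)^2/2}\le\sqrt2$. By Jensen's inequality with respect to $\widehat H_p$ and the independence of the groups, $\mathbb Ee^{\|\xi_s\|^2/2}\le2^{k/2}$. We conclude by Markov's inequality.

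(iii) The variable $2\|\mu\|^2$ is the sum of $(F_p^--F_p^+)^2(X_{i,j})$ over all $p$ and all $(i,j)\in R_p\times(J_3^-\cup J_3^+)$. These terms are independent, lie in $[0,1]$, and have total mean $2\gamma$. The multiplicative Chernoff bound gives the result. $\square$

We say that a family $\mathcal P$ *captures* $B_a$ if some subinterval of $B_a$ of length at least $|B_a|/4$ is a union of members of $\mathcal P$.

**Lemma 2.** *There are windows $w_1^\star,\dots,w_L^\star$ and intervals $Q_0,\dots,Q_L\in\mathcal Q$ with the following properties.*

*(i) The hulls of the $w_\ell^\star$ are disjoint. The first three strips of $w_\ell^\star$ lie in $B_{\ell-1}$, and the last three lie in $B_\ell$.*

*(ii) The test of $w_\ell^\star$ with any family $\mathcal P$ has signal at least*
$$\frac{m_\ell}{2000}\sum_{a:\ \mathcal P\text{ captures }B_a}|B_a|\,\omega^2(F_{a,\ell-1},F_{a,\ell}).$$

*(iii) The $Q_a$ are distinct and belong to $\mathrm{Br}(\{w_1^\star,\dots,w_L^\star\}\cup\mathcal B_0)$. If $Q_a\in S$, then $\mathcal P(S)$ captures $B_a$.*

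*Proof.* (i) Choose the power of two $r\in(m_\ell/132,m_\ell/66]$, which is at least one. Choose $t\in3r\mathbb Z$ with $t+9r\le n_\ell<t+12r$. The window $w_\ell^\star=(t,t+21r]$ lies in $(n_\ell-12r,n_\ell+12r]$, and its hull lies in $(n_\ell-33r,n_\ell+33r]$. Since $33r\le m_\ell/2$, the assertion follows.

(ii) If $B_a$ is captured, the groups contained in $B_a$ have at least $|B_a|/12-1\ge|B_a|/15$ rows in total. All other groups contribute nonnegative terms, and $r>m_\ell/132$.

(iii) Write $b=|B_a|$ and take the mesh $g\in(3b/16,3b/8]$. Let $Q_a$ be an interval of $\mathcal Q$ with this mesh whose midpoint is within $g/2$ of that of $B_a$. The midpoints lie in different blocks, so the $Q_a$ are distinct.

The left half of $Q_a$ contains all points within distance $b/4$ of $n_a$, and its right half contains all points within distance $b/4$ of $n_{a+1}$. In (i) we have $12r<m_\ell/4$. The two halves therefore contain $w_a^\star$ and $w_{a+1}^\star$ respectively, where $w_0^\star=(0,1]$ and $w_{L+1}^\star=(n-1,n]$.

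Finally, all multiples of $g$ between $n_a$ and $n_{a+1}$ are knots of $Q_a$. The first and the last are at distance at least $b-2g\ge b/4$, so $B_a$ is captured. $\square$

**Lemma 3.** *Let $\mathcal B'\subset\mathcal B$ be families of nonempty intervals. If every member of $\mathcal B\setminus\mathcal B'$ contains one of $p$ given points, then $|\mathrm{Br}(\mathcal B)\setminus\mathrm{Br}(\mathcal B')|\le9p$.*

*Proof.* By removing the intervals in $p$ stages, we may assume that there is a single point $z$. Divide $\mathcal Q$ into nine classes according to the left endpoint modulo $9$. For a power of two $g$, the intervals $(e,e+9g]$ with $e\in g\mathbb Z$ and $e$ in a given class tile the line. The halves of a tile for $2g$ are tiles for $g$. Hence, if two distinct intervals of one class intersect, one of them lies in a half of the other.

Let $Q\in\mathrm{Br}(\mathcal B)\setminus\mathrm{Br}(\mathcal B')$. One half of $Q$ contains no member of $\mathcal B'$. This half contains a member of $\mathcal B\setminus\mathcal B'$, and hence contains $z$.

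Suppose that two such intervals belong to the same class. Both contain $z$, so the smaller one lies in the half of the larger one that contains no member of $\mathcal B'$. But the smaller one contains two disjoint members of $\mathcal B$. One of them avoids $z$ and so belongs to $\mathcal B'$, a contradiction. Each class thus contributes at most one interval. $\square$

**Lemma 4.** *Let $G_1$ and $G_{-1}$ be laws with $\mathrm{KL}(G_1,G_{-1})=\mathrm{KL}(G_{-1},G_1)=D$. For $|y|\le1$, put $G_y=\frac{1+y}2G_1+\frac{1-y}2G_{-1}$.*

*(i) If $s$ is a uniform sign and $U$ has law $G_s$ given $s$, then $\mathbb E\big[\mathbb E[s\mid U]^2\big]\le D$.*

*(ii) $\mathrm{KL}(G_y,G_{-y})\le8y^2D$.*

*Proof.* (i) Writing $g_y$ for the densities, the left-hand side equals
$$\int\frac{(g_1-g_{-1})^2}{2(g_1+g_{-1})}\le\int\big(\sqrt{g_1}-\sqrt{g_{-1}}\big)^2\le D .$$

(ii) If $|y|\le1/2$, then $g_{-y}\ge(g_1+g_{-1})/4$ and $g_y-g_{-y}=y(g_1-g_{-1})$. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use the preceding display. If $|y|>1/2$, convexity gives $\mathrm{KL}(G_y,G_{-y})\le|y|D\le2y^2D$. $\square$
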